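# Dependence of unavoidable dissipation on the output delay of a computer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A process that implements a stochastic map $\pi$ generally dissipates work when its inputs do not follow the distribution it was designed for. We determine how far adaptation can reduce this cost. A computer applies $\pi$ to $N$ independent inputs, drawn from an unknown distribution $r$ on $n$ letters. It releases each output after a delay of $\ell$ steps, and finally resets its memory. For $r$ bounded away from the boundary of the simplex, the least dissipation is

$$\frac{n-\kappa(r)}{2}\ln\frac{N}{\ell+1}+\frac{n-\operatorname{rank}\pi}{2}\ln(\ell+1)+O(\ln\ln N)$$

in units of $k_BT$, where $\kappa(r)=\sum_{x,y}\pi(y|x)\,r(x|y)$. The lower bound holds on average over any bounded density on such $r$. A single quasistatic, externally clocked computer attains the formula for all such $r$. It first learns $r$, and then uses the noise of $\pi$ to forget it. For zero delay, we also find the leading cost when the computer can be stopped without warning, and a lower bound in terms of memory size.

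## I. Introduction

Kolchinsky and Wolpert [1] showed how the work dissipated by a fixed process depends on its input. Suppose the process implements a map $\pi$ and dissipates least on a full-support distribution $q$, its *prior*. Then an input distribution $r$ causes the additional dissipation

$$D(r\Vert q)-D(\pi r\Vert \pi q). \tag{1}$$

They interpreted this as the cost of giving a computer built for one user to another. Their computer keeps no hidden record of earlier iterations, so on $N$ fresh inputs it pays Eq. (1) $N$ times.

This *mismatch cost* has since been studied for circuits [2], quantum processes [3, 4], and periodic processes [5, 6]. Yousef, Ansbacher and Wolpert [7] found the prior with the least worst-case cost for a single use of a map. Faist, Berta and Brandão [8] found the best work rate that can be guaranteed for all inputs when many uses are processed together.

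Other research concerns machines that process a stream one symbol at a time. These dissipate work when they lose correlations with symbols they cannot reach [9], and while they synchronize to their input [10]. Thompson et al. [11] computed the extra work needed to respond online. They take the input distribution as known, and their cost vanishes for a memoryless map. Fiderer et al. [12] showed that an efficient agent may have to forget when its actions feed back on its inputs. Boyd, Crutchfield and Gu [13] related work extraction to maximum-likelihood learning.

Here we ask how much of the cost in Eq. (1) remains when the computer can learn its user's distribution, but must give up its outputs as it goes. We charge for everything done to the memory, including its final reset. Without a reset, the computer could avoid dissipation by storing all its inputs.

The answer is governed by the Markov chain that applies $\pi$ and then its Bayesian inverse. Let $\lambda_1,\dots,\lambda_n\in[0,1]$ be the eigenvalues of this chain. We assume independent inputs with probabilities bounded away from zero, and allow quasistatic driving. The least dissipation of a typical user then has the following coefficient of $\ln N$.

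| Requirement on the computer | Coefficient |
|---|---|
| Outputs may be held until the end | $\frac12\sum_i(1-\lceil\lambda_i\rceil)$ |
| Immediate outputs, known stopping time | $\frac12\sum_i(1-\lambda_i)$ |
| Immediate outputs, worst unannounced stopping time | $\frac12\sum_i(1-\lfloor\lambda_i\rfloor)$ |

We also obtain the full trade-off between the first two rows as the delay varies.

The first row is a difference of two classical redundancies of universal coding [14, 15], and our averaging over users follows that theory. A trace like the one in the second row is known in statistics as the risk of predicting one variable from samples of another [16]. To our knowledge, the last two rows and the dependence on delay are new as thermodynamic limits. The main difficulty is to attain the second row. A computer that stores the counts of its inputs, as a Bayesian learner would, fails to attain it unless its outputs are independent of its inputs.

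## II. Formal background

Let $\pi(y|x)$ map $n\ge2$ input letters to a finite set of outputs, each of which is possible for some input. Write $\pi r$ for the output distribution and $r(x|y)=r(x)\pi(y|x)/(\pi r)(y)$ for the posterior. We use $S$ for entropy, $I$ for mutual information, $D$ for KL divergence [17], and $|\cdot|$ for the Euclidean norm. We set $k_BT=1$.

A **computer** with **horizon** $N\geq3$ and **delay** $\ell\in\{0,\dots,N-1\}$ has a finite memory, which starts in a fixed blank state $M_0$. In step $t=1,\dots,N+\ell$, a thermodynamic process carries out a stochastic map

$$F_t:\ (M_{t-1},X_t)\longrightarrow(M_t,Y_{t-\ell}).$$

Symbols with indices outside $1,\dots,N$ are absent. A released output is never accessed again. After the last step, a **reset** process returns the memory to its blank state. For every input string, the outputs must have distribution $\prod_t\pi(y_t|x_t)$.

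The processes may depend on $t$, $N$ and $\ell$, but not on the user. As in [1], the driving is external and its clock is not charged for. The Hamiltonian is uniform between steps. Each process, including the reset, has a finite expected work $W_t(z)$ from each initial state $z$, and obeys the second law for every initial distribution $p$:

$$\sum_z p(z)W_t(z)\ge S(p)-S(F_tp). \tag{2}$$

A **user** draws the inputs independently from a distribution $r$. The **dissipation** is the total expected work minus the reversible work,

$$W_d(r):=\langle W\rangle_r-N\,[S(r)-S(\pi r)].$$

For upper bounds we use a standard quasistatic protocol [13, 18, 19]. Let $F(z'|z)$ and $B(z|z')$ be stochastic maps between finite sets, with $B>0$ wherever $F>0$. Then $F$ can be implemented so that the transition $z\to z'$ costs work

$$\ln\frac{F(z'|z)}{B(z|z')}. \tag{3}$$

To do so, hold $z$ fixed and slowly open a blank register to energy levels $-\ln F(\cdot|z)$. Freeze its state $z'$ and flatten the levels, which costs $\ln F(z'|z)$. Next raise the levels of the original register to $-\ln B(\cdot|z')$, which costs $-\ln B(z|z')$. Slowly compress that register to blank, and swap the registers. The slow stages cost nothing, since they begin and end with zero free energy. We call $B$ the **backward map**. It may be subnormalized, since normalizing it only lowers the work.

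Join two inputs if they can produce a common output. The connected components are the **islands** of $\pi$ [2], and each output belongs to one island. Let $L$ be the number of islands, and let $\rho=\operatorname{rank}\pi$.

For $r$ with full support and $(X,Y)\sim r(x)\pi(y|x)$, consider the operator

$$R_r:\ g\mapsto \mathbb E\big[\,\mathbb E[g(X)|Y]\,\big|X\big].$$

It is self-adjoint on $L^2(r)$, and its eigenvalues $\lambda_i\in[0,1]$ are the squared canonical correlations of $X$ and $Y$ [20]. Its rank is $\rho$. The quadratic form of $1-R_r$ is $\mathbb E\operatorname{Var}(g(X)|Y)$, which vanishes exactly when $g$ is constant on each island. Thus the eigenvalue $1$ has multiplicity $L$, and

$$L\ \le\ \kappa(r):=\operatorname{tr}R_r=\sum_{x,y}\frac{r(x)\pi(y|x)^2}{(\pi r)(y)}\ \le\ \rho .$$

Both inequalities are strict if $L<\rho$. For deterministic maps the three numbers coincide.

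Fix $\varepsilon\in(0,1/n)$, and let $\Delta_\varepsilon$ be the set of distributions with every $r(x)\ge\varepsilon$. A **population** is a probability measure $\mu$ on $\Delta_\varepsilon$ with bounded Lebesgue density. We write $\Theta$ for a user drawn from $\mu$, and a bar for the average over $\mu$. Constants $C$, and those in $O(\cdot)$, depend only on $\pi$, $\varepsilon$ and, in lower bounds, the bound on the density. Finally, set

$$b:=\ell+1,\qquad d:=n-L,\qquad \Lambda(r):=\frac{n-\kappa(r)}2\ln\frac Nb+\frac{n-\rho}2\ln b .$$

## III. Dissipation due to prompt output

A computer can be tuned to any single user, so a lower bound must involve many users.

**Theorem 1.** *For every population, every computer with horizon $N$ and delay $\ell$ satisfies $\overline{W_d}\ge\overline\Lambda-C$, whatever the size of its memory.*

*Proof.* Draw $\Theta$ from $\mu$ and run the computer on inputs from $\Theta$. Let $U$ be any function of $\Theta$, the inputs, and the outputs released before step $t$. Conditioning on $U$ changes the initial distribution of that step, but not its dynamics. Applying Eq. (2) for each value of $U$ and averaging gives

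$$\langle W_t\rangle\ge S(M_{t-1},X_t|U)-S(M_t,Y_{t-\ell}|U). \tag{4}$$

This is the usual bound for a process acting on a subsystem [2, 9].

For $t\le N-b$, take $U$ to be the future inputs $X_{>t}$. With $\Phi_t:=S(M_t,X_{>t})$, Eq. (4) gives

$$\langle W_t\rangle\ge\Phi_{t-1}-\Phi_t-S(Y_{t-\ell}|M_t,X_{>t})\ge\Phi_{t-1}-\Phi_t-S(Y_{t-\ell}|X_{>t}).$$

Let $Z$ be the outputs released after step $N-b$. There are fewer than $2b$ of them. For the remaining steps and the reset, let $U$ consist of $X_{>t}$ and the part of $Z$ already released. The resulting bounds telescope to $\Phi_{N-b}-S(Z)$. Since $\Phi_0=S(X_{1..N})$,

$$\langle W\rangle\ge S(X_{1..N})-S(Z)-\sum_{\ell<t\le N-b}S(Y_{t-\ell}|X_{>t}).$$

Given $\Theta$, the pairs $(X_t,Y_t)$ are independent. Subtracting the average reversible work $N[S(X_1|\Theta)-S(Y_1|\Theta)]$ therefore leaves

$$\overline{W_d}\ge I(\Theta;X_{1..N})-I(\Theta;Z)-\sum_{\ell<t\le N-b}I(\Theta;Y_{t-\ell}|X_{>t}). \tag{5}$$

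Appendix A proves the following estimates, in which $j=N-t\ge b$:

$$I(\Theta;X_{1..N})\ge\tfrac{n-1}2\ln N-C, \tag{6}$$

$$I(\Theta;Z)\le\tfrac{\rho-1}2\ln b+C, \tag{7}$$

$$I(\Theta;Y_{t-\ell}|X_{>t})\le\frac{\overline\kappa-1}{2j}+Cj^{-3/2}. \tag{8}$$

Substitute these into Eq. (5), and use $\sum_{j=b}^N1/j\le\ln(N/b)+1$. ∎

## IV. A computer that learns and then forgets

**Theorem 2.** *For every $N$ and $\ell$ there is a quasistatic computer such that*

$$W_d(r)\le\Lambda(r)+C\ln\ln N\qquad\text{for all }r\in\Delta_\varepsilon .$$

*For $\ell=0$, it uses $O(\ln N)$ bits of memory.*

We describe the computer here and prove the estimates in Appendices B and C. Three reductions come first.

If $d=0$, the output determines the input, and Eq. (3) with this inverse as backward map gives zero dissipation. Bounded $N$ is covered by a computer that does not adapt. Finally, holding outputs in a buffer costs no work, and replacing $\ell$ by $\min\{\ell,\lfloor N/4\rfloor\}$ changes $\Lambda$ by $O(1)$. So assume that $d\ge1$, that $N$ is large, and that $\ell\le N/4$.

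Write $r(x)=w(c)\varphi(x)$, where $c$ is the island of $x$ and $w(c)$ is its probability. The posterior $r(x|y)$ depends only on $\varphi$, so only $\varphi$ must be learned accurately. It lies in the affine space $\mathcal A$ of vectors that sum to $1$ on each island. Let $\mathcal T$ be the $d$-dimensional space of vectors that sum to $0$ on each island. We write $v^c$ for $v$ with its entries outside $c$ set to zero, and $1_x$ for the indicator vector of $x$.

Define vectors in $\mathcal T$, and an operator $G$ on $\mathcal T$, by

$$a(x)\cdot v=\frac{v(x)}{\varphi(x)}\quad(v\in\mathcal T),\qquad s(x,y)=a(x)-\mathbb E[a(X)|Y=y],\qquad G=\mathbb E[ss^{\top}],$$

$$\xi(x)=\frac{1_x-\varphi^c}{w(c)},\qquad u=G^{-1}s,\qquad h=u-\xi .$$

Appendix B shows that $G$ is positive definite and that, with $\tau:=\kappa(r)-L$,

$$\sum_y\pi(y|x)h(x,y)=0,\qquad \mathbb E[u\cdot s]=\mathbb E[u\cdot Gu]=d,\qquad \mathbb E[h\cdot s]=\mathbb E[h\cdot Gh]=\tau. \tag{9}$$

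Thus $h$ has mean zero for every input, and hence for every user.

On each input $x$, the computer draws $y\sim\pi(\cdot|x)$ and releases it $\ell$ steps later. Its outputs therefore have exactly the required distribution. The rest of its memory passes through five stages.

1. **Survey.** Count the letters among the first $t_0=\lceil\ln^2N\rceil$ inputs, and keep these counts. Let $\hat r$ be the Euclidean projection of their empirical distribution onto $\Delta_\varepsilon$. Let $\hat w$ and $\hat h$ be $w$ and $h$ evaluated at $\hat r$.

2. **Learning.** Start an estimate $m$ in a fixed unit cube of $\mathcal A$. Label the next $N-\lfloor N/2\rfloor-t_0$ inputs by $j=j_0+1,j_0+2,\dots$, where $j_0\ge2/\varepsilon$ is a large constant. Update
$$m\leftarrow m+\frac1j\Big[\frac{1_x-m^c}{\hat w(c)}+\hat h(x,y)\Big]. \tag{10}$$

3. **Forgetting.** Label the next inputs by the countdown $k=\lfloor N/2\rfloor,\dots,\ell+1$. Update
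$$m\leftarrow m+\hat h(x,y)/k. \tag{11}$$

4. **Holding.** Leave $m$ unchanged during the last $\ell$ inputs.

5. **Erasure.** At the end of step $N$, erase $m$ with the help of the last $\ell$ outputs, which are still in the buffer. Erase the counts.

In stages 2–4, the backward map reconstructs $x$ from $y$ and the *updated* estimate, using

$$q_m(x|y)\ \propto\ \max\{m(x),\varepsilon/2\}\,\pi(y|x).$$

The estimate is stored on a grid of mesh $\eta=N^{-2}$, as specified in Appendix C.

Eq. (10) is a Robbins–Monro iteration [21] with the noise $\hat h$ deliberately added. When $m$ is near $\varphi$, the bracket is close to $u$, which has mean zero given the output. The memory thus absorbs the part of each input that the output does not carry away.

In Eq. (11), the estimate performs a random walk with growing steps, and loses its accuracy by the end of the run. Each step leaves a trace of $(x,y)$ in $m$, which makes $x$ cheaper to erase. This saving is twice the mismatch cost of the deteriorating estimate.

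Appendix C bounds the expected work in excess of the reversible work as follows, up to $O(\ln\ln N)$.

| Stage | Excess work |
|---|---|
| Survey and holding | $0$ |
| Learning | $\frac d2\ln N$ |
| Forgetting | $-\frac\tau2\ln(N/b)$ |
| Creating and erasing the memory contents | $-\frac{\rho-L}2\ln b$ |

Since $d-\tau=n-\kappa(r)$ and $d-(\rho-L)=n-\rho$, these contributions sum to $\Lambda(r)$. This proves Theorem 2.

## V. Interruptions and bounded memory

The forgetting stage relies on knowing when the run will end. We now show that this knowledge is needed whenever $L<\rho$.

Call a computer with $\ell=0$ **interruptible** if it has a reset process for $M_t$ for every $t\le N$. Let $W_d^{(t)}(r)$ be the dissipation of the run consisting of the first $t$ steps and that reset. The steps themselves do not depend on when the run is stopped.

**Theorem 3.** *Let $\ell=0$ and $d\ge1$, and fix a population.*

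*(a) Every interruptible computer satisfies*

$$\max_{t\le N}\overline{W_d^{(t)}}\ \ge\ \tfrac d2(\ln N-\ln\ln N)-C.$$

*(b) Some quasistatic interruptible computer satisfies $W_d^{(t)}(r)\le\frac d2\ln N+C\ln\ln N$ for all $t\le N$ and $r\in\Delta_\varepsilon$.*

*(c) Every computer with at most $K$ memory states, interruptible or not, satisfies $\overline{W_d}\ge C^{-1}NK^{-2/d}-1$.*

*Proof.* Let $\beta_t:=I(M_t;Y_t|\Theta)$. Taking $U=\Theta$ in Eq. (4) gives

$$\langle W_t\rangle\ge S(X_1|\Theta)-S(Y_1|\Theta)+S(M_{t-1}|\Theta)-S(M_t|\Theta)+\beta_t .$$

A reset after step $t$ costs at least $S(M_t)$. Hence, whenever that reset is available,

$$\overline{W_d^{(t)}}\ge I(\Theta;M_t)+\sum_{i\le t}\beta_i . \tag{12}$$

Appendix D shows that for every computer with $\ell=0$ there is a step $t\le N$ with

$$I(\Theta;M_t)\ge\frac d2\ln\frac N{\overline{W_d}+1}-C. \tag{13}$$

Since $I(\Theta;M_t)\le\ln K$, this proves (c).

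Let $W^*$ be the maximum in (a). Eqs. (12) and (13) give $W^*\ge\frac d2\ln[N/(W^*+1)]-C$. Either $W^*\ge\frac d2\ln N$, or $\ln(W^*+1)\le\ln\ln N+C$. In both cases (a) follows.

For (b), continue the learning stage of Section IV until the computer is stopped. Then erase the memory with a uniform backward map. The bound follows from Appendix C. ∎

## VI. Discussion

Theorems 1 and 2 match for almost every user. For any sequence of computers with $N\to\infty$, the set of $r$ with $W_d(r)-\Lambda(r)\to-\infty$ has measure zero. Otherwise, by Egorov's theorem, the divergence would be uniform on a positive-measure subset of some $\Delta_\varepsilon$. The uniform population on that subset would violate Theorem 1.

Storing a sufficient statistic is not optimal. Suppose $\ell=0$ and $M_t$ is the empirical distribution $\hat p_t$ of the first $t$ inputs. By exchangeability, $Y_t$ has distribution $\pi\hat p_t$ given $M_t$ and $\Theta$. The expansion used in Appendix A gives

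$$\beta_t=\mathbb E D(\pi\hat p_t\Vert\pi\Theta)=\frac{\overline\kappa-1}{2t}+O(t^{-3/2}).$$

By Eqs. (6) and (12), such a computer has $\overline{W_d}\ge\frac12(n+\overline\kappa-2)\ln N-C$. To leading order, this exceeds the optimum by $(\overline\kappa-1)\ln N$.

As an example, take a wire that flips a bit with probability $p\in(0,\frac12)$, and users close to the uniform distribution. At that distribution the eigenvalues are $1$ and $(1-2p)^2$. The coefficient of $\ln N$ is $0$ if outputs can be held, and $2p(1-p)$ if they must be released at once. It is $\frac12$ if the wire must also be interruptible, however small $p$ is. Counting the inputs gives at least $1-2p(1-p)$.

Weak noise can also be costly when the stopping time is known. If every entry of $\pi$ is positive, then $\kappa(r)\to1$ as $r$ approaches a vertex of the simplex. Theorem 1 then shows that with $\ell=0$ the worst user dissipates at least $(\frac{n-1}2-o(1))\ln N$. This is the coefficient for complete erasure, even when $\pi$ is arbitrarily close to the identity.

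## VII. Conclusion

For independent inputs with probabilities bounded away from zero, adaptation reduces the cost identified in [1] from linear to at most logarithmic in the number of iterations. We found the optimal leading term for every finite stochastic map and every delay. For deterministic maps, it depends neither on the delay nor on whether the stopping time is known. When the rank of the map exceeds its number of islands, it depends on both.

Our upper bounds use quasistatic driving and are not uniform up to the boundary of the simplex. We do not know whether the $\ln\ln N$ terms are necessary.

## Appendix A: Three information estimates

We use the Gaussian maximum-entropy bound [17]: a $k$-dimensional random vector with mean squared norm $\alpha$ has differential entropy at most $\frac k2\ln\alpha+C$. Also, the empirical distribution $\hat p$ of $j$ samples from $r$ satisfies $\mathbb E|\hat p-r|^2\le1/j$ and $\mathbb E|\hat p-r|^3=O(j^{-3/2})$.

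*Proof of Eq. (6).* The differential entropy of $\Theta$ is at least $-C$, because its density is bounded. Conditioned on $X_{1..N}$, it is at most the differential entropy of $\Theta-\hat p$. This is at most $-\frac{n-1}2\ln N+C$.

*Proof of Eq. (7).* The set $\pi\Delta_\varepsilon$ is bounded and has dimension $\rho-1$. It therefore contains a $b^{-1/2}$-net of at most $Cb^{(\rho-1)/2}$ points. Let $P$ be a net point nearest to $\pi\Theta$. Output probabilities are bounded below on $\pi\Delta_\varepsilon$, so $D(\pi\Theta\Vert P)\le C/b$. Hence

$$I(\Theta;Z)\le S(P)+I(\Theta;Z|P)\le S(P)+2b\,\mathbb ED(\pi\Theta\Vert P)\le\tfrac{\rho-1}2\ln b+C.$$

*Proof of Eq. (8).* Let $\hat p$ be the empirical distribution of the $j$ inputs $X_{>t}$, and let $\tilde p$ be its projection onto $\Delta_{\varepsilon/2}$. Gibbs' inequality gives $I(\Theta;Y_{t-\ell}|X_{>t})\le\mathbb ED(\pi\Theta\Vert\pi\tilde p)$. For $r\in\Delta_\varepsilon$,

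$$D(\pi r\Vert\pi\tilde p)\le\frac12\sum_y\frac{[(\pi\hat p)(y)-(\pi r)(y)]^2}{(\pi r)(y)}+C|\hat p-r|^3 .$$

If $|\hat p-r|\le\varepsilon/2$, then $\tilde p=\hat p$ and this is Taylor's theorem. Otherwise it holds because the left side is bounded. The sum has expectation

$$\frac1j\sum_y\frac{\operatorname{Var}_r\pi(y|X)}{(\pi r)(y)}=\frac{\kappa(r)-1}j .\qquad ∎$$

## Appendix B: Properties of the noise vector

The functions $x\mapsto a(x)\cdot v$, for $v\in\mathcal T$, are exactly the functions with mean zero on every island. Let $J=\mathbb E[aa^\top]$. Such a function has squared norm $v\cdot Jv$ in $L^2(r)$. The quadratic form of $1-R_r$ takes on it the value $\mathbb E\operatorname{Var}(a\cdot v|Y)=v\cdot Gv$.

The kernel of $1-R_r$ is the orthogonal complement of these functions. Therefore $G$ is positive definite, and

$$\operatorname{tr}(J^{-1}G)=\operatorname{tr}(1-R_r)=n-\kappa(r).$$

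Next, $\xi=J^{-1}a$. Indeed, for $x\in c$ and $v\in\mathcal T$,

$$v\cdot J\xi(x)=\sum_{x'\in c}[1_x(x')-\varphi(x')]\frac{v(x')}{\varphi(x')}=\frac{v(x)}{\varphi(x)} .$$

Since $\mathbb E[s|Y]=0$, we have $\mathbb E[sa^\top]=G$. So $\mathbb E[ha^\top]=G^{-1}G-J^{-1}J=0$. Both $s$ and $a$ have mean zero on each island, and hence so does $h$. Thus $h$ is orthogonal to every function of $X$, which is the first identity in Eq. (9).

For the others, $\mathbb E[u\cdot Gu]=\mathbb E[u\cdot s]=\operatorname{tr}(G^{-1}G)=d$. Since $h$ is orthogonal to $G\xi$,

$$\mathbb E[h\cdot Gh]=\mathbb E[h\cdot Gu]=\mathbb E[h\cdot s]=d-\operatorname{tr}(J^{-1}G)=\kappa(r)-L.$$

All these objects are smooth in $r$. They are therefore bounded and Lipschitz on $\Delta_\varepsilon$, and the eigenvalues of $G$ are bounded below there. ∎

## Appendix C: Work done by the computer of Section IV

Under $r$, the variable $\ln[\pi(Y|X)/r(X|Y)]$ has mean $S(r)-S(\pi r)$. We subtract this variable once for each input and call the remaining work the *excess*. The expected total excess is $W_d(r)$.

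**Survey.** Let $\nu$ be the counts, including the current input. The backward map chooses $x$ with probability proportional to $\nu(x)\pi(y|x)$, and removes it from $\nu$. By exchangeability, this is the true distribution of $X$ given $(\nu,Y)$. By Eq. (3), the expected excess is $S(X|\nu,Y)-S(X|Y)\le0$. Erasing the counts at the end costs at most $n\ln(t_0+1)=O(\ln\ln N)$.

**Finite memory.** Tile $\mathcal A$ by cubic cells of side $\eta=N^{-2}$, aligned with the initial unit cube. The memory holds a cell, and $m$ is its center. The initial cell is uniform among the $\eta^{-d}$ cells of the unit cube. Creating it costs work $d\ln\eta$.

Given $x$, $y$ and $\hat r$, each update is an affine bijection $A$ of $\mathcal A$ whose linear part has norm at most $1$. During learning,

$$\det A=\Big(1-\frac1{j\hat w(c)}\Big)^{|c|-1},$$

where $|c|$ is the number of inputs in the island. Afterwards $\det A=1$.

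The computer moves from cell $\Gamma$ to cell $\Gamma'$ with probability $\eta^{-d}\operatorname{vol}(\Gamma\cap A^{-1}\Gamma')$. The backward map starts from $(\Gamma',y)$ and draws $x$ from $q_{m'}(\cdot|y)$, where $m'$ is the center of $\Gamma'$. It then draws $\Gamma$ with probability $\eta^{-d}\operatorname{vol}(A\Gamma\cap\Gamma')$. The second volume is $\det A$ times the first. By Eq. (3), the excess of the step is therefore at most

$$f(m';x,y)-\ln\det A,\qquad f(m;x,y):=\ln\frac{r(x|y)}{q_m(x|y)} .$$

The updates are nonexpansive and move $\varphi$ by $O(1/j)$ or $O(1/k)$. Each rounding moves the estimate by at most $\sqrt d\,\eta$. So always $|m|\le C\ln N$, and only $O(\eta^{-d}\ln^dN)$ cells are needed.

For the same reason, the stored estimate stays within $\sqrt d\,N\eta$ of the unrounded recursion with the same starting point and the same symbols. The function $f$ is globally Lipschitz in $m$. Replacing the stored estimate by the unrounded one thus changes the sum of the $f$ terms by $O(N^2\eta)=O(1)$. We make this replacement.

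**Conditioning on the survey.** Let $\delta=|\hat r-r|$, so that $\mathbb E\delta\le t_0^{-1/2}\le1/\ln N$. Let $\delta_0$ be a small constant, chosen below. By Hoeffding's inequality, $\delta>\delta_0$ has probability at most $2n\exp(-t_0/C)$. The total excess after the survey, including the erasure described below, never exceeds $CN\ln^2N$. This event therefore contributes $O(1)$.

From now on we condition on a survey with $\delta\le\delta_0$. Later pairs $(X_t,Y_t)$ are independent of the survey.

**One step.** Put $e=m-\varphi$ and $\bar a=\mathbb E[a(X)|Y=y]$. For $|e|\le\varepsilon/2$ we have $f=-\ln(1+a\cdot e)+\ln(1+\bar a\cdot e)$. Hence

$$f=-s\cdot e+\tfrac12\big[(a\cdot e)^2-(\bar a\cdot e)^2\big]+O(|e|^3).$$

This also holds for $|e|>\varepsilon/2$, since $f=O(|e|)$. For fixed $e$, the bracket has mean $V:=e\cdot Ge$.

Let $e$ now be the error before a step, which is independent of the current pair $(X,Y)$. Let $e+\zeta$ be the error after it. Suppose that $\mathbb E|e|^4=O(i^{-2})$ and $|\zeta|\le C(1+|e|)/i$ for some $i\ge1$. Then $\mathbb E[s\cdot e]=0$, and the terms $|e||\zeta|$, $|\zeta|^2$ and $|e+\zeta|^3$ have means $O(i^{-3/2})$. Therefore

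$$\mathbb Ef(\varphi+e+\zeta;X,Y)=-\mathbb E[s\cdot\zeta]+\tfrac12\mathbb EV+O(i^{-3/2}). \tag{14}$$

**Learning.** Here

$$\zeta=\frac1j\Big[\hat u-\frac{e^c}{\hat w(c)}\Big],\qquad \hat u:=\frac{1_x-\varphi^c}{\hat w(c)}+\hat h=u+O(\delta).$$

The first identity in Eq. (9) holds exactly for $\hat h$. So $\hat u$, like $s$, has mean zero given the island. It follows that

$$\mathbb E[\zeta|e]=-\frac{e+O(\delta|e|)}j,\qquad \mathbb E[\zeta\cdot G\zeta|e]=\frac{d+O(\delta+V)}{j^2},\qquad \mathbb E[s\cdot\zeta]=\frac{d+O(\delta)}j .$$

The new value of $V$ is $V'=V+2e\cdot G\zeta+\zeta\cdot G\zeta$. Since $|\zeta|^2\le C(1+V)/j^2$, we obtain

$$\mathbb E[V'|e]=\Big(1-\frac{2+O(\delta+1/j)}j\Big)V+\frac{d+O(\delta)}{j^2}, \tag{15}$$

$$\mathbb E[V'^2|e]\le\Big(1-\frac{4-C\delta-C/j}j\Big)V^2+\frac{CV}{j^2}+\frac C{j^4}.$$

The constants here do not depend on $j_0$ or $\delta_0$. Choose these so that the two leading factors are at most $1-\frac3{2j}$ and $1-\frac3j$, respectively.

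Let $V_j$ be the value after step $j$, and let $v_j=\mathbb EV_j$. The initial value is bounded. Induction gives first $v_j=O(1/j)$ and then $\mathbb EV_j^2=O(j^{-2})$. So Eq. (14) applies with $i=j$.

Inserting $v_{j-1}=O(1/j)$ into the error term of Eq. (15) gives

$$j(j-1)v_j=(j-1)(j-2)v_{j-1}+d+O(\delta+1/j).$$

Summing over $j$ yields $v_j=(d+O(\delta))/j+O(j^{-2}\ln j)$. Also,

$$\mathbb E[-\ln\det A]=\sum_c\frac{w(c)(|c|-1)}{j\hat w(c)}+O(j^{-2})=\frac{d+O(\delta)}j+O(j^{-2}).$$

The expected excess of step $j$ is therefore at most

$$-\frac dj+\frac d{2j}+\frac dj+O(\delta/j+j^{-3/2}).$$

The stage contributes at most $\frac d2\ln N+O(1+\delta\ln N)$. It ends with $\mathbb E|e|^4=O(N^{-2})$.

**Forgetting.** Before step $k$, the error is the final learning error plus the increments $\hat h/i$ for $k<i\le\lfloor N/2\rfloor$. These increments are independent, have mean zero, and are bounded by $C/i$. Thus $\mathbb E|e|^4=O(k^{-2})$. By Eq. (9),

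$$\mathbb EV=\frac{\tau+O(\delta)}k+O(k^{-2}+N^{-1}),\qquad \mathbb E[s\cdot\zeta]=\frac{\tau+O(\delta)}k .$$

By Eq. (14), the expected excess of step $k$ is at most $-\frac\tau{2k}+O(\delta/k+k^{-3/2}+N^{-1})$. The stage contributes at most $-\frac\tau2\ln(N/b)+O(1+\delta\ln N)$. It ends with $\mathbb E|e|^4=O(b^{-2})$.

**Holding.** Eq. (14), with $\zeta=0$ and $i=b$, gives $O(1/b)$ per step. The total is $O(1)$.

**Erasure.** Let $\hat\psi(y)$ be the frequency of $y$ among the last $\ell$ outputs, divided by the larger of $\varepsilon/2$ and the frequency of its island. For $\ell=0$, put $\hat\psi=0$. For $\ell\geq 1$, this is a Lipschitz function of the output frequencies, and equals $\pi\varphi$ when they equal $\pi r$. In both cases, the stored estimate satisfies $\mathbb E|\pi m-\hat\psi|^2=O(1/b)$.

Erase the cell with the backward map $\mathcal Z^{-1}\exp(-b|\pi m-\hat\psi|^2)$, normalized over cells with $|m|\le C\ln N$. The expected work is $\mathbb E\ln\mathcal Z+O(1)$.

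Since $\pi$ preserves sums over islands, its kernel lies in $\mathcal T$. Its rank on $\mathcal T$ is therefore $d-(n-\rho)=\rho-L$. For $z$ in the cell centered at $m$, we have $b|\pi m-\hat\psi|^2\ge\frac b2|\pi z-\hat\psi|^2-C$. Hence

$$\mathcal Z\le C\eta^{-d}\int_{z\in\mathcal A,\ |z|\le C\ln N}\exp\big(-\tfrac b2|\pi z-\hat\psi|^2\big)\,dz\le C\eta^{-d}\,b^{-(\rho-L)/2}\ln^dN .$$

Together with the initial $d\ln\eta$, erasure costs at most $-\frac{\rho-L}2\ln b+O(\ln\ln N)$.

Averaging over the survey turns each term $O(\delta\ln N)$ into $O(1)$. This establishes the table in Section IV.

For Theorem 3(b), at most $N$ learning steps occur. They contribute at most $\frac d2\ln N+O(1)$ on average. Uniform erasure of the cell costs at most $-d\ln\eta+O(\ln\ln N)$, whose first term cancels the work of creating it. If the computer stops during the survey, only the counts are erased. ∎

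## Appendix D: Low dissipation requires an accurate memory

We prove Eq. (13). Let $\Omega$ be the vector of island probabilities of $\Theta$, and define

$$\theta_t:=\mathbb E[\Theta|M_t,\Omega],\qquad \alpha_t:=\mathbb E|\Theta-\theta_t|^2 .$$

Then $\theta_t\in\Delta_\varepsilon$ and $\Theta-\theta_t\in\mathcal T$.

Apply Eq. (4) with $U=\Omega$ to all steps and to the final reset. The memory entropies telescope, leaving

$$\overline{W_d}\ge\sum_{t=1}^N\Big\{\big[S(X_t|M_{t-1},\Omega)-S(X_t|\Theta)\big]-\big[S(Y_t|M_t,\Omega)-S(Y_t|\Theta)\big]\Big\}.$$

The first bracket equals $\mathbb ED(\Theta\Vert\theta_{t-1})$, because $X_t$ is independent of $M_{t-1}$ given $\Theta$. By Gibbs' inequality, the second is at most

$$\mathbb E\sum_yp_t(y)\ln\frac{(\pi\Theta)(y)}{(\pi\theta_t)(y)},$$

where $p_t$ is the distribution of $Y_t$ given $(\Theta,M_t)$.

The logarithm has absolute value at most $C|\Theta-\theta_t|$, and $\mathbb ED(p_t\Vert\pi\Theta)=\beta_t$. By the Pinsker and Cauchy–Schwarz inequalities, replacing $p_t$ by $\pi\Theta$ changes the expression by at most $C\sqrt{\alpha_t\beta_t}$. Shifting the index in the first bracket loses at most $\mathbb ED(\Theta\Vert\theta_N)\le\ln(1/\varepsilon)$. Therefore

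$$\overline{W_d}\ge\sum_{t=1}^N\Big\{\mathbb E\big[D(\Theta\Vert\theta_t)-D(\pi\Theta\Vert\pi\theta_t)\big]-C\sqrt{\alpha_t\beta_t}\Big\}-C. \tag{16}$$

The square bracket is the mismatch cost of Eq. (1), with prior $\theta_t$. As a function of $\Theta$, it vanishes to first order at $\theta_t$. Its Hessian at $p\in\Delta_\varepsilon$, in a direction $v\in\mathcal T$, is

$$\sum_x\frac{v(x)^2}{p(x)}-\sum_y\frac{(\pi v)(y)^2}{(\pi p)(y)}=\mathbb E_p\operatorname{Var}\Big(\frac{v(X)}{p(X)}\,\Big|\,Y\Big).$$

This vanishes only if $v/p$ is constant on each island, which for $v\in\mathcal T$ forces $v=0$. By compactness and convexity of $\Delta_\varepsilon$, the bracket is at least $c_0|\Theta-\theta_t|^2$ for some constant $c_0>0$.

Now use $C\sqrt{\alpha\beta}\le\frac{c_0}2\alpha+\frac{C^2}{2c_0}\beta$ in Eq. (16). Eq. (12) with $t=N$ gives $\sum_t\beta_t\le\overline{W_d}$. Hence

$$\sum_{t=1}^N\alpha_t\le C\,(\overline{W_d}+1),$$

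and some step has $\alpha_t\le C(\overline{W_d}+1)/N$.

Split $\Theta$ orthogonally into its component along $\mathcal T$ and the remainder, which is equivalent to $\Omega$. The density of $\Theta$ is bounded and the remainder has bounded range. So the differential entropy of the first component, given $\Omega$, is at least $-C$. Given $(\Omega,M_t)$, it is at most $\frac d2\ln\alpha_t+C$, by the maximum-entropy bound. Since $\Omega$ is a function of $\Theta$,

$$I(\Theta;M_t)\ge I(\Theta;M_t|\Omega)\ge-\frac d2\ln\alpha_t-C\ge\frac d2\ln\frac N{\overline{W_d}+1}-C.\qquad ∎$$
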